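# Differentially Private Learning with Translation-Invariant Kernels Is Hard Without Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel classifier is usually written in terms of its training points, so publishing it discloses them. Chaudhuri, Monteleoni and Sarwate (2011) avoid this for translation-invariant kernels by using random Fourier features. Their algorithm needs a sampler for the spectral measure of the kernel, whereas non-private learning needs only to evaluate the kernel. We show that this extra input cannot be removed. We construct translation-invariant kernels, circuits that evaluate them everywhere to within $2^{-\lambda}$, and data distributions that they separate with margin $1-o(1)$. Without privacy, one example suffices. With one random frequency, $O(1/\epsilon_p)$ examples suffice under pure differential privacy. Given only the circuit, no polynomial-time $(\epsilon_p,\delta)$-differentially private learner has error noticeably below $(1-n\delta)/2$, for any polynomial sample size $n$. This is exactly the error obtained by publishing a training example with probability $n\delta$. For learners that use the circuit as a black box, we assume sub-exponential hardness of learning with errors. For arbitrary learners, we also assume sub-exponentially secure indistinguishability obfuscation and that the polynomial hierarchy does not collapse.

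## 1 Introduction

Classifiers trained on sensitive records are often handed to people who may not see those records. Differential privacy (Dwork et al., 2006a,b) limits what such a classifier reveals about any one person. Kernel methods pose a particular problem, because their usual output is a weighted list of training points.

Chaudhuri, Monteleoni and Sarwate (2011, Section 5) solve this problem for translation-invariant kernels $k(\mathbf x-\mathbf x')$. They draw frequencies from the spectral measure of $k$, form the random features of Rahimi and Recht (2007), and train a private linear classifier on these features. Their Algorithm 3 therefore takes two descriptions of the kernel: the function $k$, and a sampling function for its Fourier transform. The ordinary kernel trick needs only the first.

In this paper we ask whether the second is needed. There is reason to hope that it is not. The function $k$ determines its spectral measure, and translation invariance supplies many new points at which to center the kernel, such as random linear combinations of the examples. A learner might also make up for the missing sampler by using far more data.

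We show that none of this works in general. For the kernels we construct, an efficient private learner can do no better than to publish a raw training example as often as the parameter $\delta$ permits. Under pure differential privacy it can do no better than random guessing.

Translation invariance is the main obstacle to the proof. Hardness results for private learning usually attach cryptographic proofs to the examples and discard malformed inputs. Here the learner may evaluate $k$ at any linear combination of its examples, and positive definiteness forbids us from setting all of those values to zero. Moreover, the learner may have many more examples than there are dimensions.

Our solution is to let the kernel decay exponentially in the number of nonzero *blocks* of its argument. Each example is a short lattice vector occupying a small set of blocks. A combination of many examples is then visible to the kernel only if it cancels on most blocks, and finding such a combination is a hard lattice problem.

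Our contributions are the following.

- We construct Lipschitz translation-invariant kernels with bounded spectral density, together with nearly trivial classification problems on the unit ball (Theorem 1).
- We show that these kernels can be evaluated by circuits that reveal only their values at sparse combinations of the examples, however many examples are given (Theorem 2).
- We prove the error bound $(1-n\delta)/2-o(1)$ for learners that use the kernel as a black box, assuming only learning with errors (Theorem 3).
- We prove the same bound for learners that read the code of the kernel and output arbitrary circuits (Theorem 4). Privacy is required only when that code really does evaluate a kernel. Both bounds are attained (Corollary 1).

### 1.1 Related Work

Random Fourier features were used for private learning by Chaudhuri et al. (2011) and, independently, by Rubinstein et al. (2012). Later work obtains margin guarantees (Bassily et al., 2022) and fast density estimation (Wagner et al., 2023) from such features. For general translation-invariant kernels, these algorithms all sample the spectral measure. In a different context, Gil-Fuster et al. (2023) discuss whether efficient evaluation of a kernel implies that this measure can be sampled. Hardness of sampling would exclude one method, while our bounds apply to every efficient method.

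A second line of work treats general kernels. Jain and Thakurta (2013) study, among other models, learners that answer prediction queries or see the test points. Hall et al. (2013) add a Gaussian process to the learned function. Lee et al. (2025) use Gaussian process sample paths as features and obtain minimax rates. A sample path can be generated one query at a time by a party that keeps state. Our results imply that, in general, no efficient procedure can replace it with a publishable program, even for translation-invariant kernels.

The closest lower bounds are those of Bun and Zhandry (2016) and Bun, Cohen and Desai (2024), which build on the link between privacy and traitor tracing (Dwork et al., 2009). They construct classes of encrypted thresholds that are efficiently PAC learnable, or learnable online with polynomially many mistakes, but are not efficiently privately learnable. These results give neither a kernel nor a margin. Our hard problem is linear classification with margin close to one, in the setting of Chaudhuri et al.

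We borrow several tools.

- Our signatures combine the designs of Kautz and Singleton (1964) with lattice trapdoors (Gentry et al., 2008; Micciancio and Peikert, 2012; Lyubashevsky and Wichs, 2015), in the spirit of Cash et al. (2010) and Hofheinz et al. (2011). Lemma 3 is related to the $k$-SIS and $k$-LWE problems (Boneh and Freeman, 2011; Ling et al., 2014).
- Changing an obfuscated program one input at a time follows Sahai and Waters (2014) and Canetti et al. (2015). The use of two decryption keys is due to Naor and Yung (1990).
- Tracing with a moving threshold follows Boneh et al. (2006). Squaring an advantage of unknown sign appears in Brakerski and Goldreich (2011).
- Playing a statistical guarantee against the polynomial hierarchy follows the arguments against statistical obfuscation of Goldwasser and Rothblum (2007) and Brakerski et al. (2016).

## 2 Model

Throughout, $\lambda$ is a size parameter, assumed sufficiently large. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(\lambda)$. We write $\mathrm{negl}$ for a quantity of size $\lambda^{-\omega(1)}$. For numbers, $\approx$ means equality up to $\mathrm{negl}$. For distributions, it means that efficient distinguishers have negligible advantage. Distinguishers are non-uniform, so such bounds hold uniformly over auxiliary parameters of polynomial length: the worst choice can be given as advice.

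### 2.1 Kernels and evaluators

A *translation-invariant kernel* is a continuous positive definite function $k:\mathbb R^d\to\mathbb R$ with $k(\mathbf 0)=1$. By Bochner's theorem, $k(\mathbf x)=\mathbb E\cos(\theta^T\mathbf x)$, where $\theta$ is drawn from a probability measure called the spectral measure. Data points lie in the unit ball and on the grid $2^{-\lambda}\mathbb Z^d$. Labels lie in $\{-1,+1\}$.

**Definition 1.** An *evaluator* for $k$ is a Boolean circuit $C$ with $|C(\mathbf x)-k(\mathbf x)|\le2^{-\lambda}$ at every grid point $\mathbf x\in[-2,2]^d$.

### 2.2 Privacy model

A *learner* $\mathcal A$ receives a circuit $C$ and a data set $\mathcal D$ of $n$ examples. It outputs a circuit $h$ with values in $\{-1,+1\}$. A *black-box learner* has only oracle access to $C$, and its classifier may also call this oracle.

**Definition 2.** A learner is *$(\epsilon_p,\delta)$-differentially private* if
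$$\mathbb P(\mathcal A(C,\mathcal D)\in\mathcal E)\le e^{\epsilon_p}\,\mathbb P(\mathcal A(C,\mathcal D')\in\mathcal E)+\delta$$
for every evaluator $C$ of a translation-invariant kernel, all $\mathcal D,\mathcal D'$ differing in one example, and every event $\mathcal E$.

Nothing is required when $C$ is not an evaluator. We allow any $\epsilon_p=O(\log\lambda)$.

### 2.3 Computational assumptions

The first two assumptions are the usual sub-exponential ones. We rescale their security parameter $\sigma$ so that circuits of size $\mathrm{poly}(\sigma)$ have advantage at most $2^{-\sigma}$.

**Assumption 1** (Learning with errors; Regev, 2009). Let $q=2^{10\sigma}$. There are a polynomial $\kappa=\kappa(\sigma)$ and an efficiently samplable distribution $\chi$ on the integers in $[-\kappa,\kappa]$ with the following property. For uniform $\mathbf s\in\mathbb Z_q^\kappa$, polynomially many pairs $(\mathbf a,\mathbf s^T\mathbf a+e)$, with $\mathbf a$ uniform and $e\sim\chi$, can be distinguished from uniform pairs with advantage at most $2^{-\sigma}$.

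**Assumption 2** (Obfuscation; see Sahai and Waters, 2014, and Jain et al., 2021). There is an efficient randomized map $\mathcal O$ on circuits that always preserves the function computed. The images under $\mathcal O$ of two equivalent circuits of equal size can be distinguished with advantage at most $2^{-\sigma}$. There is also a puncturable pseudorandom function: a key punctured at an input $I$ evaluates the function at all other inputs, and given this key, the value at $I$ can be distinguished from uniform with advantage at most $2^{-\sigma}$.

**Assumption 3.** $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. This holds unless the polynomial hierarchy collapses (Yap, 1983).

## 3 A hard translation-invariant kernel

We now describe the kernel, the data and the evaluator. None of them depends on the sample size $n$.

### 3.1 Mathematical preliminaries

Let $W=\lambda^2$, let $r$ be the least prime above $3\lambda^5$, and let $\sigma=\lambda r^2$. Take $q,\kappa,\chi$ from Assumption 1.

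The set of *blocks* is $\mathcal B=\mathbb F_r^2$. An *identity* is a string $u\in\{0,1\}^{3\lambda}$. We read $u$ as the coefficients of a polynomial over $\mathbb F_r$ and let $S_u\subset\mathcal B$ be its graph. Thus $|S_u|=r$, and distinct graphs share fewer than $3\lambda$ blocks. For $T\subseteq\mathcal B$, let $\mathcal L(T)=\{u:S_u\subseteq T\}$.

**Lemma 1.** *If $|T|\le Wr$, then $|\mathcal L(T)|\le W$. Each $u\in\mathcal L(T)$ has a* pivot *$\pi(T,u)\in S_u$ that lies in no other graph from $\mathcal L(T)$. The list and the pivots are computable in polynomial time.*

*Proof.* Any $W+1$ graphs cover at least $(W+1)r-3\lambda\binom{W+1}{2}>Wr$ blocks, which bounds the list. The other graphs in the list cover fewer than $3\lambda W<r$ blocks of $S_u$, and we take the first uncovered block as the pivot.

Guruswami and Sudan (1999) list all polynomials of degree at most $g$ passing through more than $\sqrt{gN}$ of $N$ given points of $\mathbb F_r^2$, in time polynomial in $N$ and $r$. Their algorithm applies because $r^2>3\lambda Wr$. ∎

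We will use the following fact repeatedly.

**Smoothing.** Let $\mathbf e$ be uniform on $\{0,\dots,E-1\}^j$, and let $\mathbf e'$ be a fixed integer vector. Then $\mathbf e+\mathbf e'$ and $\mathbf e$ are within total variation distance $\|\mathbf e'\|_1/E$.

**Lemma 2.** *Let $p=30\sigma\kappa$. One can efficiently generate $A\in\mathbb Z_q^{\kappa\times p}$ with a trapdoor, and an efficient procedure $\mathrm{Pre}_A$ using that trapdoor, such that:*

1. *$A$ is within $2^{-\sigma}$ of uniform.*
2. *$\mathbf t=\mathrm{Pre}_A(\mathbf v)$ always satisfies $A\mathbf t=\mathbf v$ and has integer entries in $[0,2^{3\sigma})$.*
3. *For every trapdoor and uniform $\mathbf v$, the pair $(\mathbf v,\mathrm{Pre}_A(\mathbf v))$ is within $2^{-\sigma}$ of $(A\mathbf t',\mathbf t')$, where $\mathbf t'$ is uniform on $\{0,\dots,2^{2\sigma}-1\}^p$.*

*Proof.* Let $G$ be the matrix with $G\,\mathrm{bits}(\mathbf v)=\mathbf v$, where $\mathrm{bits}$ denotes binary expansion. Draw $B\in\mathbb Z_q^{\kappa\times20\sigma\kappa}$ and $Q\in\{0,1\}^{20\sigma\kappa\times10\sigma\kappa}$ uniformly, and set $A=[B\mid G-BQ]$. Multiplication by $B$ is a universal hash function on binary vectors. By the leftover hash lemma, each column of $BQ$ is within $2^{-5\sigma\kappa}$ of uniform given $B$. This gives the first claim.

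Draw $\mathbf t'$ as in the statement, and define
$$\mathrm{Pre}_A(\mathbf v)=\mathbf t'+\begin{pmatrix}Q\\ \mathrm{Id}\end{pmatrix}\mathrm{bits}(\mathbf v-A\mathbf t').$$
The second claim is immediate. For uniform $\mathbf v$, the second summand is independent of $\mathbf t'$ and has $\ell_1$-norm at most $p^2$. Smoothing gives the third claim. ∎

### 3.2 The kernel and the data

The *keys* are drawn independently as follows, with $p_0=10\sigma(\kappa+2)$:

- uniform vectors $\mathbf s_1,\mathbf s_2\in\mathbb Z_q^\kappa$ and a uniform matrix $A_0\in\mathbb Z_q^{\kappa\times p_0}$;
- for each block $l$, a uniform $\mathbf a_l\in\mathbb Z_q^\kappa$ and a matrix $A_l$ with its trapdoor.

To encrypt two bits, draw a uniform $\mathbf a$ and $e_1,e_2\sim\chi$, and set
$$\mathrm{Enc}(b_1,b_2)=\mathrm{bits}\big(\mathbf a,\ \mathbf s_1^T\mathbf a+e_1+b_1q/2,\ \mathbf s_2^T\mathbf a+e_2+b_2q/2\big)\in\{0,1\}^{p_0}.$$
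Decryption is linear. For $j=1,2$ there is a vector $\mathbf c_j\in\mathbb Z_q^{p_0}$, depending only on $\mathbf s_j$, with
$$\mathbf c_j^T\mathrm{Enc}(b_1,b_2)=e_j+b_jq/2\pmod q.\tag{1}$$

Let $\Gamma$ be the group of vectors $\mathbf t=(\mathbf m,(z_l,\mathbf t_l)_{l\in\mathcal B})$ with $\mathbf m\in\mathbb Z^{p_0}$, $z_l\in\mathbb Z$ and $\mathbf t_l\in\mathbb Z^p$. Define
$$\Phi(\mathbf t)=A_0\mathbf m+\sum_l(z_l\mathbf a_l+A_l\mathbf t_l)\in\mathbb Z_q^\kappa,\qquad \Gamma_0=\Big\{\mathbf t:\Phi(\mathbf t)=\mathbf 0,\ \sum_lz_l=0\Big\}.$$
Let $T(\mathbf t)=\{l:(z_l,\mathbf t_l)\ne\mathbf 0\}$ be the set of blocks that $\mathbf t$ occupies. The core of the construction is
$$K(\mathbf t)=\Big(1-\frac1{\lambda r}\Big)^{|T(\mathbf t)|}\cdot 1(\mathbf t\in\Gamma_0)\cdot\cos\frac{2\pi\,\mathbf c_1^T\mathbf m}{q}.\tag{2}$$

We move this function to Euclidean space as follows. Let $d=p_0+r^2(1+3\sigma p)$. Let $\Pi:\mathbb Z^d\to\Gamma$ be the linear map that copies $\mathbf m$ and $\mathbf z=(z_l)$, and forms each entry of each $\mathbf t_l$ from $3\sigma$ coordinates with weights $1,2,\dots,2^{3\sigma-1}$. Let $H=\lambda d$, and let $R$ be the power of two in $[\sqrt d,2\sqrt d)$. Define
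$$K'(\mathbf v)=K(\Pi\mathbf v)\prod_{j=1}^d\Big(1-\frac{|v_j|}H\Big)^+,\qquad k(\mathbf x)=\sum_{\mathbf v\in\mathbb Z^d}K'(\mathbf v)\prod_{j=1}^d\big(1-2|Rx_j-v_j|\big)^+.\tag{3}$$
At most one term of the sum is nonzero.

> **Algorithm 1: Generating an example**
>
> **Inputs:** The keys, an identity $u$, a label $y=(-1)^b$.
>
> 1. Set $\mathbf m=\mathrm{Enc}(b,b)$.
> 2. Draw shares $\mathbf v_l\in\mathbb Z_q^\kappa$, $l\in S_u$, uniformly subject to $A_0\mathbf m+\sum_{l\in S_u}(\mathbf a_l+\mathbf v_l)=\mathbf 0$.
> 3. Set $(z_l,\mathbf t_l)=(1,\mathrm{Pre}_{A_l}(\mathbf v_l))$ for $l\in S_u$, and $(z_l,\mathbf t_l)=\mathbf 0$ otherwise. Call the resulting $\mathbf t\in\Gamma$ a *signature* of $\mathbf m$ under $u$.
> 4. Output $\mathbf x=\mathbf v/R$, where $\mathbf v\in\{0,1\}^d$ satisfies $\Pi\mathbf v=\mathbf t$.

Every signature satisfies $\Phi(\mathbf t)=\mathbf 0$ and $\sum_lz_l=r$. Hence the difference of two signatures lies in $\Gamma_0$, although a single signature does not.

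The data distribution $P$ draws $u$ and $y$ uniformly and runs Algorithm 1. Note that $\|\mathbf x\|\le1$.

### 3.3 The evaluator

The vector $\mathbf c_1$ is a perfect feature, so the evaluator must hide it. It stores a separately masked copy of $\mathbf c_1$ for each pattern of occupied blocks.

An *index* is a pair $I=(T,\mathbf z)$, where $|T|\le Wr$ and $\mathbf z\in\mathbb Z^{\mathcal B}$ is supported in $T$, with $\|\mathbf z\|_\infty\le H$ and $\sum_lz_l=0$. Since $H=\mathrm{poly}(\lambda)$, the number of indices is at most
$$(4H+2)^{r^2}\le2^{\sigma-\lambda}.\tag{4}$$
Write $M_T=[A_0\mid(A_l)_{l\in T}]$ and $\mathbf t[T]=(\mathbf m,(\mathbf t_l)_{l\in T})$.

A *rule* is a circuit $F$ mapping indices to bits. For $\mathbf c\in\mathbb Z_q^{p_0}$ and a rule $F$, the *table* of $(\mathbf c,F)$ maps each index to
$$\mathbf g_I=\Big((\mathbf c,\mathbf 0)+M_T^T\mathbf w_I,\quad \frac q2F(I)+\mathbf w_I^T\sum_lz_l\mathbf a_l\Big)+\mathbf e_I\pmod q.\tag{5}$$
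Here $\mathbf w_I\in\mathbb Z_q^\kappa$, and $\mathbf e_I$ has entries in $\{0,\dots,2^{5\sigma}-1\}$. Both are read from the value of a pseudorandom function at $I$.

For black-box learners, we use the circuit for (5) directly, with an ordinary pseudorandom function. One exists under Assumption 1.

For arbitrary learners, we use the puncturable function, pad the circuit, and apply $\mathcal O$. In this case the size of a rule is bounded by a fixed polynomial, large enough for the rules (8) below. The padded size is a fixed polynomial, large enough for the circuits in the proof of Theorem 2.

> **Algorithm 2: The circuit $C(\mathbf c,F)$**
>
> **Input:** A grid point $\mathbf x\in[-2,2]^d$.
>
> 1. Round $R\mathbf x$ to the nearest $\mathbf v\in\mathbb Z^d$. Set $\mathbf t=\Pi\mathbf v$ and $T=T(\mathbf t)$.
> 2. If $\mathbf t\notin\Gamma_0$ or $|T|>Wr$, output $0$.
> 3. Look up $\mathbf g_I$ for $I=(T,\mathbf z)$.
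> 4. Output the term of (3) belonging to $\mathbf v$, to precision $2^{-\lambda-1}$, using $\mathbf g_I^T(\mathbf t[T],1)$ in place of $\mathbf c_1^T\mathbf m$.

The *hard problem* is the following experiment. Draw the keys, and give the learner $C(\mathbf c_1,0)$ and $\mathcal D\sim P^n$. Let $\mathrm{err}(\mathcal A)$ be the probability, over the whole experiment, that its classifier mislabels a fresh example $(\mathbf x^*,y^*)\sim P$. We write
$$\mathrm{Adv}=1-2\,\mathrm{err}(\mathcal A)=\mathbb E[y^*h(\mathbf x^*)].$$

### 3.4 Guarantees for the construction

**Theorem 1.** *The following hold for every outcome of the random choices.*

1. *$k$ is a $4d$-Lipschitz translation-invariant kernel with bounded spectral density.*
2. *If $F$ computes the zero function, then $C(\mathbf c_1,F)$ is an evaluator for $k$.*
3. *Any two examples in the support of $P$ satisfy $yy'k(\mathbf x-\mathbf x')\ge1-4/\lambda$.*

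*Proof.* Indicators of subgroups, real parts of characters and triangle functions are positive definite. Convex combinations, products and composition with linear maps preserve this property. With $\eta=1/(\lambda r)$, the first factor of (2) equals
$$\prod_l\big(1-\eta+\eta\,1((z_l,\mathbf t_l)=\mathbf 0)\big).$$
Thus $K$ and $K'$ are positive definite. As $K'$ has finite support, its Fourier series is nonnegative and bounded. Up to scaling, the Fourier transform of $k$ is this series times a product of squared sinc functions. It is therefore nonnegative, bounded and integrable. Clearly $k(\mathbf 0)=1$. The terms of the sum in (3) are $2R\sqrt d$-Lipschitz and have supports with disjoint interiors. This proves the first claim.

In Algorithm 2 we have $\|\mathbf v\|_\infty\le2R\le H$. If Step 2 outputs zero, then $|k(\mathbf x)|\le(1-\eta)^{Wr}\le e^{-\lambda}$. Otherwise $I$ is an index, and
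$$\mathbf g_I^T(\mathbf t[T],1)=\mathbf c_1^T\mathbf m+\mathbf w_I^T\Phi(\mathbf t)+\mathbf e_I^T(\mathbf t[T],1).$$
The middle term vanishes. The last has absolute value at most $\mathrm{poly}(\lambda)2^{8\sigma}\le2^{9\sigma}$, so it changes the cosine by at most $2\pi2^{-\sigma}$. This proves the second claim.

The difference of two signatures lies in $\Gamma_0$ and occupies at most $2r$ blocks. The first factor of (2) is therefore at least $1-2/\lambda$. The product in $K'$ is at least $1-d/H=1-1/\lambda$. By (1), $yy'$ times the cosine is at least $\cos(4\pi\kappa/q)\ge1-1/\lambda$. This proves the third claim. ∎

**Corollary 1.** *The hard problem admits the following efficient learners.*

1. *A non-private learner with one example and error $0$.*
2. *For $n\delta\le1$, a $(0,\delta)$-differentially private black-box learner with error $(1-n\delta)/2$.*
3. *Given one draw $\theta$ from the spectral measure, an $(\epsilon_p,0)$-differentially private learner with error at most $8/\lambda+24/(n\epsilon_p)^2$.*

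*Proof.* By Theorem 1, the classifier $\mathrm{sign}(y_iC(\mathbf x-\mathbf x_i))$ makes no mistakes. The second learner outputs this classifier, for a uniform $i$, with probability $n\delta$. Otherwise it outputs a constant. Each example is used with probability $\delta$.

The third learner is output perturbation on one random frequency. Let $\phi(\mathbf x)=(\cos\theta^T\mathbf x,\sin\theta^T\mathbf x)$ and
$$\mathbf f=\frac1n\sum_iy_i\phi(\mathbf x_i)+\mathbf b,$$
where $\mathbf b\in\mathbb R^2$ has density proportional to $e^{-n\epsilon_p\|\mathbf b\|/2}$. The average has sensitivity $2/n$, so $\mathbf f$ is private.

The classifier $\mathrm{sign}(\mathbf f^T\phi(\mathbf x))$ errs only if $\|\mathbf f-y\phi(\mathbf x)\|\ge1$. We have
$$\mathbb E_\theta\|y_i\phi(\mathbf x_i)-y\phi(\mathbf x)\|^2=2-2yy_ik(\mathbf x-\mathbf x_i)\le8/\lambda.$$
The noise is centered, with $\mathbb E\|\mathbf b\|^2=24/(n\epsilon_p)^2$. Convexity and Markov's inequality give the bound. ∎

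## 4 What the evaluator reveals

In this section we show that a table can be changed without detection, provided it is preserved on sparse combinations of the available signatures.

For an index $I=(T,\mathbf z)$, let $\zeta_u(I)=z_{\pi(T,u)}$ if $u\in\mathcal L(T)$, and let $\zeta_u(I)=0$ otherwise.

**Definition 3.** A set $U$ of identities *explains* $I$ if $\mathbf z=\sum_{u\in U}\zeta_u(I)\mathbf 1_{S_u}$.

Evaluating this equation at the pivots, and summing it over all blocks, shows that an explained index satisfies
$$\zeta_u(I)=0\ \text{ for }u\notin U,\qquad\sum_{u\in U}\zeta_u(I)=0.\tag{6}$$

**Theorem 2.** *Fix $N=\mathrm{poly}(\lambda)$ distinct identities $u_i$, messages $\mathbf m_i\in\{0,1\}^{p_0}$, and pairs $(\mathbf c,F)$ and $(\mathbf c',F')$. Suppose there are bits $\beta_i$ such that:*

(a) *$(\mathbf c-\mathbf c')^T\mathbf m_i=\beta_iq/2+\nu_i\pmod q$ with $|\nu_i|\le2\kappa$, for all $i$;*

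(b) *$F(I)+F'(I)=\sum_i\beta_i\zeta_{u_i}(I)\pmod2$ for every index $I$ explained by $\{u_1,\dots,u_N\}$.*

*Draw $\Phi$ with its trapdoors, and let $\mathbf t^{(i)}$ be a signature of $\mathbf m_i$ under $u_i$. Under Assumptions 1 and 2,*
$$\big(\Phi,(\mathbf t^{(i)})_i,C(\mathbf c,F)\big)\approx\big(\Phi,(\mathbf t^{(i)})_i,C(\mathbf c',F')\big).$$
*For distinguishers with only oracle access to the circuit, Assumption 1 suffices.*

*Proof.* Order the indices. Consider the hybrid tables that use $(\mathbf c',F')$ below a given index and $(\mathbf c,F)$ from that index on. Adjacent hybrids differ at one index $I$. We pass between them in four steps.

1. Puncture the pseudorandom key at $I$ and hard-wire $\mathbf g_I$. The function computed is unchanged, so the security of $\mathcal O$ applies.
2. Replace $(\mathbf w_I,\mathbf e_I)$ by uniform values, using the security of the punctured key.
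3. Change $\mathbf g_I$ from $(\mathbf c,F)$ to $(\mathbf c',F')$. The circuit can be built efficiently from $\Phi$ and $\mathbf g_I$, so Lemma 3 below applies.
4. Undo the first two steps.

The advantage for each index is $\mathrm{poly}(\lambda)2^{-\sigma}$. By (4), the total is $\mathrm{poly}(\lambda)2^{-\lambda}$. The first and last hybrids compute the same functions as the two original tables, so the security of $\mathcal O$ completes the argument.

With oracle access, first replace the pseudorandom function by a random one. Entries can then be sampled on demand, and Lemma 3 lets us change them one at a time. Finally, restore the pseudorandom function. ∎

It remains to analyze a single entry of the table.

**Lemma 3.** *In the setting of Theorem 2, fix an index $I=(T,\mathbf z)$ and let $(\mathbf w_I,\mathbf e_I)$ be uniform. Under Assumption 1, the distributions of $(\Phi,(\mathbf t^{(i)})_i,\mathbf g_I)$ for $(\mathbf c,F)$ and for $(\mathbf c',F')$ can be distinguished with advantage at most $\mathrm{poly}(\lambda)2^{-\sigma}$.*

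*Proof.* Let $J=\{i:S_{u_i}\subseteq T\}$ and $\zeta_i=\zeta_{u_i}(I)$. For $i\in J$, let $l_i=\pi(T,u_i)$. For $i\notin J$, choose any $l_i\in S_{u_i}\setminus T$. Put $T^\circ=T\setminus\{l_i:i\in J\}$.

*Removing the trapdoors inside $T$.* Given $A_0$, the vectors $\mathbf a_l$ and the shares $\mathbf v_{i,l}$ are uniform on the solutions of
$$A_0\mathbf m_i+\sum_{l\in S_{u_i}}(\mathbf a_l+\mathbf v_{i,l})=\mathbf 0,\qquad i=1,\dots,N.$$
We parametrize these solutions differently. For $i\in J$, solve the $i$-th equation for $\mathbf a_{l_i}$, which occurs in no other equation from $J$. Then, for $i\notin J$, solve the $i$-th equation for $\mathbf v_{i,l_i}$. All remaining variables are independent and uniform. They include every share $\mathbf v_{i,l}$ with $l\in T$, and every $\mathbf a_l$ with $l\in T^\circ$.

By Lemma 2(3), for $l\in T$ we may draw $\mathbf t^{(i)}_l$ first and set $\mathbf v_{i,l}=A_l\mathbf t_l^{(i)}$. The trapdoors inside $T$ are now unused, so Lemma 2(1) lets us make those matrices uniform. These changes cost $\mathrm{poly}(\lambda)2^{-\sigma}$ in total variation.

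Now $\Phi$ and all the signatures are generated efficiently from the independent uniform objects $M_T$ and $(\mathbf a_l)_{l\in T^\circ}$. The equations $\Phi(\mathbf t^{(i)})=\mathbf 0$ still hold exactly.

*Applying learning with errors.* Define
$$\hat{\mathbf t}=\sum_{i\in J}\zeta_i\,\mathbf t^{(i)}[T],\qquad\mathbf z^\circ=\mathbf z-\sum_{i\in J}\zeta_i\mathbf 1_{S_{u_i}}.$$
The vector $\mathbf z^\circ$ is supported in $T^\circ$, and it is zero exactly when $I$ is explained. From $\Phi(\mathbf t^{(i)})=\mathbf 0$ we obtain
$$\sum_lz_l\mathbf a_l=\sum_{l\in T^\circ}z_l^\circ\mathbf a_l-M_T\hat{\mathbf t}.$$
With $\mathbf f=M_T^T\mathbf w_I$ and $f_l=\mathbf w_I^T\mathbf a_l$, equation (5) becomes
$$\mathbf g_I=\Big((\mathbf c,\mathbf 0)+\mathbf f,\quad\frac q2F(I)+\sum_{l\in T^\circ}z_l^\circ f_l-\mathbf f^T\hat{\mathbf t}\Big)+\mathbf e_I.$$
Add independent noise from $\chi$ to each entry of $\mathbf f$ and to each scalar $f_l$. This shifts $\mathbf g_I$ by a vector that is independent of $\mathbf e_I$ and has $\ell_1$-norm at most $\mathrm{poly}(\lambda)2^{3\sigma}\le2^{4\sigma}$. By smoothing, the cost is at most $2^{-\sigma}$. By Assumption 1, we may then replace $\mathbf f$ and the $f_l$ by independent uniform values.

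*Comparing the two cases.* The vector $\mathbf f'=(\mathbf c,\mathbf 0)+\mathbf f$ is uniform, and
$$\mathbf g_I=\Big(\mathbf f',\quad\Big[\frac q2F(I)+\sum_{i\in J}\zeta_i\mathbf c^T\mathbf m_i\Big]+\sum_{l\in T^\circ}z_l^\circ f_l-\mathbf f'^T\hat{\mathbf t}\Big)+\mathbf e_I.$$
Only the bracket depends on $(\mathbf c,F)$. By (a), its two values differ by
$$\frac q2\Big(F(I)+F'(I)+\sum_{i\in J}\beta_i\zeta_i\Big)+\sum_{i\in J}\zeta_i\nu_i\pmod q.\tag{7}$$
The last sum has absolute value at most $2\kappa WH$, and smoothing removes it.

If $\mathbf z^\circ=\mathbf 0$, the first term of (7) vanishes by (b). Otherwise $0<\|\mathbf z^\circ\|_\infty<q$, so $\sum z_l^\circ f_l$ is uniform on a nontrivial subgroup of $\mathbb Z_q$, independently of everything else. Since $q$ is a power of two, this subgroup contains $q/2$. The first term of (7) then leaves the distribution unchanged. ∎

One consequence is that a suitable rule can reverse the apparent label of a test point.

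**Corollary 2.** *Fix distinct identities $u_1,\dots,u_n,u^*$ and labels $y_1,\dots,y_n,y$. Let $\mathcal D$ consist of examples with identities $u_i$ and labels $y_i$. Let $\mathbf x^*_y$ denote an example with identity $u^*$ and label $y$. Suppose that $F(I)=\zeta_{u^*}(I)\bmod2$ on all indices explained by these identities. Then, in either setting of Theorem 2,*
$$\big(C(\mathbf c_1,F),\mathcal D,\mathbf x_y^*\big)\approx\big(C(\mathbf c_1,0),\mathcal D,\mathbf x_{-y}^*\big).$$

*Proof.* The message of the test point starts as $\mathrm{Enc}(b,b)$. We make four changes.

1. Replace it by $\mathrm{Enc}(b,1-b)$. The circuit does not involve $\mathbf s_2$, so Assumption 1 applies.
2. Replace $C(\mathbf c_1,F)$ by $C(\mathbf c_2,0)$. By (1), Theorem 2 applies with $\beta=1$ for the test point and $\beta=0$ for the training points.
3. Replace the message by $\mathrm{Enc}(1-b,1-b)$, using Assumption 1 for $\mathbf s_1$.
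4. Replace $C(\mathbf c_2,0)$ by $C(\mathbf c_1,0)$, using Theorem 2 with every $\beta$ equal to zero. ∎

## 5 Lower bounds

In the experiments below, the identities that are drawn are distinct except with negligible probability. We apply Theorem 2 and Corollary 2 conditionally on them and then average.

### 5.1 Black-box learners

**Theorem 3.** *Under Assumption 1, every efficient $(\epsilon_p,\delta)$-differentially private black-box learner with $\epsilon_p=O(\log\lambda)$ has*
$$\mathrm{err}(\mathcal A)\ge\frac{1-n\delta}2-\mathrm{negl}$$
*on the hard problem.*

*Proof.* Let $u_1,\dots,u_n$ be the training identities and $u^*$ the test identity. Call an index *linking* if $\mathcal L(T)$ contains $u^*$ and some $u_i$. Let $F(I)=\zeta_{u^*}(I)\bmod 2$ on linking indices, and $F(I)=0$ elsewhere.

By (6), this rule satisfies the hypothesis of Corollary 2. Replacing the oracle $C(\mathbf c_1,0)$ by $C(\mathbf c_1,F)$ therefore changes $\mathbb E[y^*h(\mathbf x^*)]$ from $\mathrm{Adv}$ to $-\mathrm{Adv}$, up to $\mathrm{negl}$.

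With the same random choices, the two executions agree until a linking index is looked up. Since $y^*h(\mathbf x^*)\in\{-1,+1\}$, such a lookup occurs in the original execution with probability at least $\mathrm{Adv}-\mathrm{negl}$.

The learner's own queries are independent of $u^*$, and each list has at most $W$ members. These queries reach a linking index with probability at most $\mathrm{poly}(\lambda)2^{-3\lambda}$. Let $\mathcal E_i$ be the event that computing $h(\mathbf x^*)$ causes a lookup with $u_i\in\mathcal L(T)$. We conclude that
$$\sum_i\mathbb P(\mathcal E_i)\ge\mathrm{Adv}-\mathrm{negl}.$$

If the $i$-th example is replaced by a fresh one, the execution is independent of $u_i$, and $\mathcal E_i$ has probability at most $\mathrm{poly}(\lambda)2^{-3\lambda}$. The oracle is an evaluator, so we may apply privacy conditionally on it, the two data sets and $\mathbf x^*$. This gives $\mathbb P(\mathcal E_i)\le\delta+\mathrm{negl}$. Hence $\mathrm{Adv}\le n\delta+\mathrm{negl}$. ∎

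### 5.2 Arbitrary learners

A learner that has the code of $C$ may obfuscate its classifier, so we can no longer watch its queries. We could trace it by altering the kernel, but the altered circuit need not be an evaluator, and privacy would not apply. We resolve this by making the alteration depend on the satisfiability of a formula.

**Theorem 4.** *Under Assumptions 1–3, let $\mathcal A$ be any efficient $(\epsilon_p,\delta)$-differentially private learner with $\epsilon_p=O(\log\lambda)$. For every constant $a>0$, there are infinitely many $\lambda$ for which its error on the hard problem satisfies*
$$\mathrm{err}(\mathcal A)\ge\frac{1-n\delta}2-\lambda^{-a}.$$

*Proof.* Suppose not, and put $\gamma=\lambda^{-a}/n$. Then $\mathrm{Adv}/n\ge\delta+2\gamma$ for all large $\lambda$.

Given a formula $\psi$ of size at most $\lambda$, construct the circuits $X_0,X_1$ of Lemma 4 below. Run the protocol of Lemma 5, with $L$ the least power of two above $16e^{\epsilon_p}/\gamma$. Note that $L=\mathrm{poly}(\lambda)$.

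If $\psi$ is unsatisfiable, some prover is rejected with probability at most $\delta+\gamma/4$. If $\psi$ is satisfiable, every prover is rejected with probability at least $\delta+2\gamma-\mathrm{negl}\ge\delta+\gamma$.

The gap is inverse polynomial. Running polynomially many copies in parallel and thresholding the number of rejections gives a constant-round interactive proof of unsatisfiability, with a polynomial-size verifier. Constant-round interactive proofs can be converted to Arthur–Merlin proofs (Goldwasser and Sipser, 1986; Babai and Moran, 1988), and $\mathrm{AM/poly}=\mathrm{NP/poly}$. This contradicts Assumption 3. ∎

The first of the two lemmas carries out the tracing.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold, and let $\mathcal A$ be as in Theorem 4. From a formula $\psi$ of size at most $\lambda$, one can efficiently construct sampling circuits $X_0,X_1$ such that:*

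1. *If $\psi$ is unsatisfiable, then $\mathbb P(X_1\in\mathcal E)\le e^{\epsilon_p}\mathbb P(X_0\in\mathcal E)+\delta$ for every $\mathcal E$.*
2. *If $\psi$ is satisfiable, then some $\mathcal E$ has $\mathbb P(X_1\in\mathcal E)\ge\mathrm{Adv}/n-\mathrm{negl}$ and $\mathbb P(X_0\in\mathcal E)\le\mathrm{negl}$.*

*Proof.* View $\psi$ as a formula on $\lambda$ variables. Draw a uniform $\rho\in\{0,1\}^{3\lambda}$, and define the set of *marked* identities
$$\mathcal M=\rho\oplus\big(\psi^{-1}(1)\times\{0^\lambda\}\times\{0,1\}^\lambda\big).$$
Order identities as integers. For a threshold $\tau\in\{0,\dots,2^{3\lambda}\}$ and an $\mathbb F_2$-affine function $\xi:\{0,1\}^{3\lambda}\to\{0,1\}$, let
$$F_{\tau,\xi}(I)=\sum_{u\in\mathcal M}\zeta_u(I)\sum_{\substack{u'\notin\mathcal M\\u'<\tau+\xi(u)}}\zeta_{u'}(I)\pmod2.\tag{8}$$
Only members of $\mathcal L(T)$ contribute. By Lemma 1, this rule has a fixed polynomial size, and it can be built without a satisfying assignment.

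Draw the keys, $\rho$, a uniform affine $\xi$, a data set $\mathcal D\sim P^n$ with identities $u_1,\dots,u_n$, and a uniform $i\in\{1,\dots,n\}$. Form $\mathcal D'$ by replacing the $i$-th example with a fresh one. Set $C=C(\mathbf c_1,F_{u_i,\xi})$. Let $\omega$ record all of these choices, and define
$$X_1=(\omega,\mathcal A(C,\mathcal D)),\qquad X_0=(\omega,\mathcal A(C,\mathcal D')).$$

If $\psi$ is unsatisfiable, then $\mathcal M$ is empty and the rule is zero. By Theorem 1, $C$ is an evaluator. Applying privacy for each $\omega$ proves the first claim.

Now fix a satisfying assignment $\alpha$. A *marked test example* has a uniform label $y^*$ and identity $u^*=\rho\oplus(\alpha,0^\lambda,\alpha')$, with $\alpha'$ uniform. At most a $2^{-\lambda}$ fraction of identities is marked. We may therefore assume that no training identity is marked.

*Moving the threshold.* For a threshold $\tau$, possibly depending on the training identities, let $V(\tau)=\mathbb E[y^*h(\mathbf x^*)]$. Here $h=\mathcal A(C(\mathbf c_1,F_{\tau,0}),\mathcal D)$ and the test example is marked.

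The rule $F_{0,0}$ is zero, so by Theorem 2 we may replace the circuit by $C(\mathbf c_1,0)$. Then $\rho$ enters only through $u^*$, which is uniform. Hence $V(0)\approx\mathrm{Adv}$.

At $\tau=2^{3\lambda}$, equation (6) shows that on explained indices the rule equals $-\zeta_{u^*}^2\equiv\zeta_{u^*}\pmod2$. By Corollary 2, $V(2^{3\lambda})\approx-\mathrm{Adv}$.

If no training identity lies in $[\tau,\tau')$, then by (6) the rules $F_{\tau,0}$ and $F_{\tau',0}$ agree on explained indices. Theorem 2 gives $V(\tau)\approx V(\tau')$. Telescoping over the training identities in increasing order, we obtain
$$\sum_{j=1}^n\big(V(u_j)-V(u_j+1)\big)\approx2\,\mathrm{Adv}.\tag{9}$$

*When the $i$-th example is present.* Define
$$\Delta(\omega,h)=\mathbb E\big[(-1)^{\xi(u^*)}y^*h(\mathbf x^*)\big]\in[-1,1],$$
where the expectation is over the marked test example alone.

On indices explained by $\{u_1,\dots,u_n,u^*\}$, the rule $F_{u_i,\xi}$ agrees with $F_{u_i+\xi(u^*),0}$. Theorem 2 lets us substitute the latter. After that, $\xi$ enters only through the independent uniform bit $\xi(u^*)$. By (9),
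$$\mathbb E\,\Delta(X_1)\approx\frac1{2n}\sum_{j=1}^n\big(V(u_j)-V(u_j+1)\big)\approx\frac{\mathrm{Adv}}n.\tag{10}$$

*When the $i$-th example is absent.* Let $h'=\mathcal A(C,\mathcal D')$, and draw two marked test examples independently given $\omega$. Then
$$\mathbb E\,\Delta(X_0)^2=\mathbb E\big[(-1)^{\xi(u^*)+\xi(u^{**})}\,y^*h'(\mathbf x^*)\,y^{**}h'(\mathbf x^{**})\big].$$
This experiment uses only the signatures in $\mathcal D'$ and those of the two test examples. None has identity $u_i$. By (6), $\zeta_{u_i}=0$ on every index they explain, so $F_{u_i,\xi}$ and $F_{u_i,0}$ agree on those indices.

By Theorem 2, we may use $F_{u_i,0}$. Then $\xi$ is independent of everything else. Since $u^*\ne u^{**}$, the sign has mean zero. Thus $\mathbb E\,\Delta(X_0)^2\le\mu$ for some negligible $\mu>0$.

Take $\mathcal E=\{\Delta>\mu^{1/4}\}$. Markov's inequality gives $\mathbb P(X_0\in\mathcal E)\le\mu^{1/2}$. Since $\Delta\le1$, equation (10) gives $\mathbb P(X_1\in\mathcal E)\ge\mathrm{Adv}/n-\mathrm{negl}$. ∎

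The second lemma lets a prover certify the privacy inequality. It combines the protocols for upper bounds (Fortnow, 1987) and lower bounds (Goldwasser and Sipser, 1986) on the size of a set.

**Lemma 5.** *Let $X_0,X_1$ be circuits on $\ell$ uniform bits, and let $L=2^b$. There is a four-message interactive protocol, with a verifier running in time polynomial in $b$ and the circuit sizes, such that:*

1. *If $\mathbb P(X_1\in\mathcal E)\le e^{\epsilon_p}\mathbb P(X_0\in\mathcal E)+\delta$ for all $\mathcal E$, some prover is rejected with probability at most $\delta+(e^{\epsilon_p}+3)/L$.*
2. *For every $\mathcal E$, every prover is rejected with probability at least $\mathbb P(X_1\in\mathcal E)-\sqrt{L^3\,\mathbb P(X_0\in\mathcal E)}$.*

*Proof.* The protocol is as follows.

1. The verifier draws $s\in\{0,1\}^\ell$ and sends $o=X_1(s)$.
2. The prover sends an integer $j\in[0,\ell]$.
3. The verifier draws pairwise independent hash functions $g$ and $g'$, with $j+b$ and $(j-2b)^+$ output bits. It sends $g$, $g'$ and $g(s)$.
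4. The prover is accepted if it returns $s$, together with some $s'$ satisfying $X_0(s')=o$ and $g'(s')=\mathbf 0$.

Let $N_0$ and $N_1$ count the preimages of $o$ under $X_0$ and $X_1$.

For the first claim, the set of outputs with $N_1>LN_0$ has probability at most $1/L$ under $X_0$. It therefore has probability at most $\delta+e^{\epsilon_p}/L$ under $X_1$. Outside this set, the prover sends $j=\lceil\log_2N_1\rceil$. The value $g(s)$ then identifies $s$ except with probability $1/L$. If $j\le2b$, a suitable $s'$ exists because $N_0\ge1$. Otherwise the expected number of suitable $s'$ is $N_02^{2b-j}\ge L/2$. By Chebyshev's inequality, one exists except with probability $2/L$.

For the second claim, condition on $o$ and $j$. The prover finds $s$ with probability at most $2^{j+b}/N_1$. A suitable $s'$ exists with probability at most $N_02^{2b-j}$. The acceptance probability is at most the geometric mean of these bounds, which is $\sqrt{L^3N_0/N_1}$. By the Cauchy–Schwarz inequality,
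$$\mathbb P(o\in\mathcal E\text{ and accept})\le\sum_{o\in\mathcal E}\sqrt{L^3\,\mathbb P(X_0=o)\,\mathbb P(X_1=o)}\le\sqrt{L^3\,\mathbb P(X_0\in\mathcal E)}.\qquad∎$$

**Remark.** If the learner is private on every input circuit, Assumption 3 is unnecessary. Lemma 4(2), applied to any satisfiable formula, then gives $\mathrm{Adv}\le n\delta+\mathrm{negl}$ for all large $\lambda$.

## 6 Discussions and Conclusions

The kernel algorithm of Chaudhuri et al. (2011) cannot be improved to work from kernel evaluations alone, even with approximate privacy and any polynomial amount of data. On our examples, one draw from the spectral measure reduces the sample requirement to $O(1/\epsilon_p)$. Without that draw, efficient learners need $\Omega(1/\delta)$ examples, and no polynomial number suffices when $\delta=0$. The kernels are artificial, and the result places no restriction on kernels such as the Gaussian, whose spectral measures are easy to sample.

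One open question concerns precision. Our evaluator has absolute error $2^{-\lambda}=2^{-d^{\Omega(1)}}$, and the proof uses its freedom to round smaller values to zero. We do not know whether the lower bound persists when the learner may request any polynomial number of bits of $k$.

A second question is whether Theorem 4 can be proved without obfuscation. We use obfuscation only to compress the table (5).

Finally, the proof of Theorem 4 relies on privacy being a statistical guarantee. It remains open whether every efficiently evaluable translation-invariant kernel has a learner that is private against polynomial-time observers.

## References

- L. Babai and S. Moran. Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *JCSS*, 1988.
- R. Bassily, M. Mohri and A. T. Suresh. Differentially private learning with margin guarantees. arXiv:2204.10376, 2022.
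- D. Boneh and D. M. Freeman. Linearly homomorphic signatures over binary fields and new tools for lattice-based signatures. *PKC*, 2011.
- D. Boneh, A. Sahai and B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. *EUROCRYPT*, 2006.
- Z. Brakerski, C. Brzuska and N. Fleischhacker. On statistically secure obfuscation with approximate correctness. *CRYPTO*, 2016.
- Z. Brakerski and O. Goldreich. From absolute distinguishability to positive distinguishability. In *Studies in Complexity and Cryptography*, 2011.
- M. Bun, A. Cohen and R. Desai. Private PAC learning may be harder than online learning. arXiv:2402.11119, 2024.
- M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. *TCC*, 2016.
- R. Canetti, H. L. Lin, S. Tessaro and V. Vaikuntanathan. Obfuscation of probabilistic circuits and applications. *TCC*, 2015.
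- D. Cash, D. Hofheinz, E. Kiltz and C. Peikert. Bonsai trees, or how to delegate a lattice basis. *EUROCRYPT*, 2010.
- K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011. arXiv:0912.0071.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006a.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006b.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.
- L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.
- C. Gentry, C. Peikert and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.
- E. Gil-Fuster, J. Eisert and V. Dunjko. On the expressivity of embedding quantum kernels. arXiv:2309.14419, 2023.
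- S. Goldwasser and G. Rothblum. On best-possible obfuscation. *TCC*, 2007.
- S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.
- V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.
- R. Hall, A. Rinaldo and L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 2013.
- D. Hofheinz, T. Jager and E. Kiltz. Short signatures from weaker assumptions. *ASIACRYPT*, 2011.
- A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
- P. Jain and A. Thakurta. Differentially private learning with kernels. *ICML*, 2013.
- W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- B. Lee, C. Park and J. Ahn. Optimal differentially private kernel learning with random projection. arXiv:2507.17544, 2025.
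- S. Ling, D. H. Phan, D. Stehlé and R. Steinfeld. Hardness of k-LWE and applications in traitor tracing. *CRYPTO*, 2014.
- V. Lyubashevsky and D. Wichs. Simple lattice trapdoor sampling from a broad class of distributions. *PKC*, 2015.
- D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.
- M. Naor and M. Yung. Public-key cryptosystems provably secure against chosen ciphertext attacks. *STOC*, 1990.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
- B. Rubinstein, P. Bartlett, L. Huang and N. Taft. Learning in a large function space: privacy-preserving mechanisms for SVM learning. *J. Privacy and Confidentiality*, 2012.
- A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. *STOC*, 2014.
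- T. Wagner, Y. Naamad and N. Mishra. Fast private kernel density estimation via locality sensitive quantization. arXiv:2307.01877, 2023.
- C.-K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, 1983.
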